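# Optimal Computational Complexity for PL Functions in Fixed-Dimensional Decentralized Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $m$ nodes minimizes an $L$-smooth function on $\mathbb R^d$ that satisfies the Polyak-Łojasiewicz (PL) condition with constant $\mu$, using stochastic gradients of variance $\sigma_g^2$. The known guarantees for stochastic gradient descent (SGD) require a total of order $\kappa\sigma_g^2/(\mu\epsilon)$ gradient computations, where $\kappa=L/\mu$. This is $\kappa$ times the strongly convex cost. The extra factor was known to be necessary only when the dimension grows with $\kappa$ and $1/\epsilon$, and it can be removed, up to logarithms, when $d\le3$. We prove that a polynomial factor in $\kappa$ is necessary for every $d\ge4$, and that the full factor $\kappa$ is necessary for every $d\ge13$. The bounds hold for all randomized algorithms. For $d\ge 13$ and small $\epsilon$, the cost per node is therefore $\Theta(\kappa\sigma_g^2/(m\mu\epsilon))$ on every connected graph, with or without communication noise. It also follows that the $\epsilon^{-4}$ complexity of SGD for finding stationary points is optimal already in dimension 13. When the noise has only a finite $\alpha$-th moment, a polynomial factor appears exactly when $d>1+\alpha/(\alpha-1)$, which answers a question of Ou and Wang (2026). Finally, we show that SGD can be improved polynomially in every dimension up to six.**

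***Index Terms*—Stochastic optimization, decentralized optimization, PL condition, lower bounds, fixed dimension.**

## I. Introduction

Suppose that $m$ nodes, joined by noisy links, wish to minimize $f(x)=(1/m)\sum_{i=1}^m f_i(x)$ over $\mathbb R^d$, and that node $i$ can only sample stochastic gradients of $f_i$. We ask how many samples are needed when $f$ is smooth and satisfies the PL condition [3].

Mukherjee and Chakraborty [1] showed that noisy consensus, combined with the random gradient skipping of [2], needs $O(\log(1/\epsilon)/\epsilon)$ gradient computations. They compared this with the $\Omega(1/\epsilon)$ lower bound inherited from convex problems. That comparison leaves out the condition number $\kappa=L/\mu$. Up to the logarithm, the gradient noise term in [1, eq. (22)] corresponds to $\kappa\sigma_g^2/(m\mu\epsilon)$ computations per node, and the same factor $\kappa$ occurs for centralized SGD [4]. For strongly convex functions the factor is absent [5]. The question is thus whether relaxing strong convexity to the PL condition really costs $\kappa$ times more data.

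Existing lower bounds answer this only in very high dimension. Yue, Fang and Lin [6] treated exact gradients. Ou and Wang [7, Th. 3.1] proved the bound $\Omega(\kappa\sigma_g^2/(\mu\epsilon))$ in a dimension larger than the number of samples itself. Like the bounds for stationary points in [8], [9], these results hide each step of a long chain in a new orthogonal direction. They do not cover the regime of [1], in which $d$ is fixed and $\epsilon\to0$.

In that regime SGD can be suboptimal. Building on the flow-trapping method of [11], Ou and Wang reduced the factor $\kappa$ to logarithms for $d\le3$ and to $\kappa^{1/2}$ for $d=4$. More generally, let the noise have a finite $\alpha$-th moment and put $p=\alpha/(\alpha-1)$. Up to logarithms, their factor is $1$ if $d\le p+1$ and $\kappa^{(d-1-p)/2}$ otherwise [7, Th. 5.3]. Their fixed-dimensional lower bound contains no $\kappa$, and they asked whether a different search strategy could remove the factor when $d>p+1$.

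We show that no strategy can remove it, for any $\alpha$ and any $d>p+1$. We also show that a constant number of dimensions forces the full factor $\kappa$, with no logarithmic loss. Table I gives the resulting picture for bounded variance.

**TABLE I.** Factor multiplying $\sigma_g^2/(\mu\epsilon)$. The upper bounds for $d\le6$ omit logarithms.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d\le3$ | $1$ [7] | $1$ [7] |
| $d=4$ | $\kappa^{1/11}$ (Theorem 1) | $\kappa^{1/2}$ [7] |
| $d=5,6$ | $\kappa^{(d-3)/11}$ (Theorem 1) | $\kappa^{0.99}$ (Theorem 2) |
| $7\le d\le12$ | $\kappa^{(d-3)/11}$ (Theorem 1) | $\kappa$ (SGD) |
| $d\ge13$ | $\kappa$ (Theorem 1) | $\kappa$ (SGD) |

Two ingredients of the proof are borrowed. A hidden valley that descends against a background slope underlies the low-dimensional, exact-oracle bounds of Vavasis [10], Bubeck and Mikulincer [11], and Hollender and Zampetakis [12]. An oracle that reveals information rarely and rescales it, analyzed with a progress counter, is due to Arjevani et al. [9].

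A single valley is not enough, however. A valley that stays narrow as it deepens acquires steep walls, and steep walls can be followed cheaply even in heavy noise. The new ingredient is a recursion over $O(\log\log\kappa)$ scales. The deep valley repeatedly opens into a wide, flat chamber that holds a shallower copy of the whole problem. It leaves the chamber through a thin exit at a random place. Following the steep walls does not reveal this exit, so the algorithm has to solve the shallower copy.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$ and $n=d-1$. Points are written $x=(t,y)\in\mathbb R\times\mathbb R^n$. We call $t$ *time*, and a dot denotes $d/dt$. The ball of radius $R$ around $0\in\mathbb R^n$ is $\mathbb B(R)$. The symbol $\tilde O$ hides powers of $\log\kappa$ and $\log(\Delta/\epsilon)$.

## II. Problem Description and Construction Overview

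*Assumption 1:* Each $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2:* The function $f$ attains its minimum $f^*$, $f(0)-f^*\le\Delta$, and
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^*)\quad\text{for all }x\in\mathbb R^d.\tag{1}$$

*Assumption 3:* A query of node $i$ at $x$ uses fresh randomness and returns $g_i(x)$ with
$$E[g_i(x)]=\nabla f_i(x),\qquad E\|g_i(x)-\nabla f_i(x)\|^\alpha\le\sigma_g^\alpha,\tag{2}$$
where $1<\alpha\le2$. We put $p=\alpha/(\alpha-1)$. Bounded variance is the case $\alpha=p=2$.

*Assumption 4:* The graph is undirected and connected. Each transmitted vector suffers additive noise which, given the past, has mean zero and second moment at most $\sigma_c^2$.

An algorithm is any measurable randomized protocol that knows the parameters and learns about the $f_i$ only through (2). Its output $\hat x$ is the final estimate of a uniformly random node. It is *$\epsilon$-accurate* if $E[f(\hat x)-f^*]\le\epsilon$ on every instance, which is the criterion of [1].

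We now describe the hard instance. Let $n>p$, and fix $a\in(0,1]$ and $u\in(0,1/4]$ such that
$$n(1-au)(1-u)>\frac{n+p}2+a,\qquad(1-au)\big(p+(n-p)u\big)>p+a.\tag{3}$$
Suitable values are given at the end of the proof of Theorem 1. Choose $\eta>0$ so small that $w=1-au-\eta$ satisfies
$$nw(1-u)-\frac{n+p}2\ge a+\eta,\qquad w\big(p+(n-p)u\big)-p\ge a+\eta.\tag{4}$$
In particular, $w(1-u)>1/2$.

Let $\ell_*$ be a sufficiently large constant. Given $\ell\ge\ell_*^2$, define $\ell_K=\ell$ and $\ell_{k-1}=\ell_k^{1-u}$, where $K\ge1$ is the largest integer for which $\ell_0\ge\ell_*$. Then $\ell_0\le\ell_*^2$. Table II defines the remaining quantities.

**TABLE II.** Quantities at level $k$.

| Quantity | Description |
|---|---|
| $\ell_k$ | Order of the depth of the valley |
| $r_k=\ell_k^{1/2}$ | Radius of its thin parts |
| $R_k=\ell_k^{w}$ | Range of its random displacements |
| $b_k=\lfloor\ell_k^{au}/(1+3\ell_k^{-\eta})\rfloor$ | Number of copies of level $k-1$ |
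| $B_k=b_1\cdots b_k$, with $B_0=1$ | Number of copies of level $0$ |

For large $\ell_*$ we have $b_k\ge1$ and, at all indices for which the terms are defined,
$$2r_k\le R_{k-1},\qquad4R_{k-1}\le R_k,\qquad4R_k\le\ell_k,\qquad(\ell_k/\ell_{k-1})^2\le R_{k-1}.\tag{5}$$
Moreover, $b_k/(\ell_k/\ell_{k-1})^a$ lies between $1-3\ell_k^{-\eta}-\ell_k^{-au}$ and $1$, and $\ell_k\ge4^k\ell_*$. Hence
$$\tfrac12(\ell_k/\ell_0)^a\le B_k\le\ell_k^a.\tag{6}$$

Let $\psi(s)$ equal $1$ for $s\le1$, $\cos^2(\pi(s-1)/2)$ for $1\le s\le2$, and $0$ for $s\ge2$. Then $|\psi'|=\pi\sqrt{\psi(1-\psi)}$. The *well* with depth $A(t)$, radius $\rho(t)$ and center $c(t)$ is the function
$$[A,\rho,c](t,y)=A(t)\,\psi\big(\|y-c(t)\|/\rho(t)\big).$$
Its *floor* is the set $\|y-c\|\le\rho$. A quantity *moves* from $v$ to $v'$ during $[t_0,t_0+\tau]$ if it equals $v+(v'-v)\sin^2(\pi(t-t_0)/(2\tau))$. Its derivative then vanishes at both ends.

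---

**Construction 1: A random block $U$ of level $k$**

The block starts at time $0$. Put $h(t)=\ell_k+2t$ and draw the *exit* $\xi$ uniformly from $\mathbb B(R_k)$. All random draws are independent.

A *leg* from $v$ to $v'$ lasts time $R_k$. During it, $U=[h,r_k,c]$ and $c$ moves from $v$ to $v'$.

**If $k=0$,** the block is one leg from $0$ to $\xi$. Such a block is called a *leaf*.

**If $k\ge1$,** let $b=b_k$. Draw centers $c_1,\dots,c_b$ uniformly from $\mathbb B(R_k)$, and blocks $U_1,\dots,U_b$ of level $k-1$ with exits $\xi_1,\dots,\xi_b$. Put $c_{b+1}=\xi$. Begin with a leg from $0$ to $c_1$. Then, for $j=1,\dots,b$, append cell $j$ and a leg from $c_j+\xi_j$ to $c_{j+1}$.

*Cell $j$* has four phases. Phase 2 starts at a time $t_j$ and lasts as long as $U_j$. Each other phase lasts $R_{k-1}$. Put $g(t)=\ell_{k-1}+2(t-t_j)$ and $H=h-g$, which is constant.

1. $U=[H,\rho_1,c_j]+[g,\rho_2,c_j]$, where $\rho_1$ moves from $r_k$ to $2R_{k-1}$ and $\rho_2$ moves from $r_k$ to $r_{k-1}$.
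2. $U=[H,2R_{k-1},c_j]+U_j(t-t_j,\,y-c_j)$.
3. $U=[H,2R_{k-1},c_j]+[g,\rho,c_j+\xi_j]$, where $\rho$ moves from $r_{k-1}$ to $r_k$.
4. $U=[(1-\omega)H,2R_{k-1},c_j]+[g+\omega H,r_k,c_j+\xi_j]$, where $\omega$ moves from $0$ to $1$.

---

The wells displayed in Construction 1 are said to have level $k$. In each phase, the first one is the *casing* of the cell, which forms the chamber described in Section I. Phase 4 lets the casing fade without moving it, so the casing carries no information about $\xi_j$.

All durations are deterministic. By induction and (5), a block of level $k$ has duration $T_k\le\ell_k$, because $T_0=R_0$ and
$$T_k=(b_k+1)R_k+b_k(T_{k-1}+3R_{k-1})\le b_k(\ell_{k-1}+3R_k)\le\ell_k.$$
The same induction gives
$$0\le U\le h,\qquad U=0\ \text{ if }\|y\|\ge2R_k,\qquad0\le H\le3\ell_k,\qquad\ell_{k-1}/2\le g\le4\ell_{k-1}.\tag{7}$$
In phases 2–4, the second summand is supported in the floor of the casing.

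## III. Complexity Analysis

*Theorem 1:* Let $d>p+1$. There are constants $a,c_*,\kappa_0>0$, depending only on $d$ and $\alpha$, with the following property. Let $\kappa\ge\kappa_0$ and $0<\epsilon\le\Delta/4$. Consider any algorithm whose expected number of queries, summed over all nodes, is at most
$$c_*\,\kappa^a\left(1+\Big(\frac{\sigma_g^2}{\mu\epsilon}\Big)^{p/2}\right)\tag{8}$$
on every instance. Then some instance satisfying Assumptions 1–3, with $f_1=\dots=f_m$, has
$$P\big(f(\hat x)-f^*\ge2\epsilon\big)\ge3/5.$$
In particular, the algorithm is not $\epsilon$-accurate. This holds even with unlimited noiseless communication. Moreover:

- If $d\ge3p+7$, one can take $a=1$, with $c_*$ and $\kappa_0$ independent of $d$. For bounded variance this is the range $d\ge13$.
- If $\alpha=2$ and $4\le d\le12$, one can take $a=(d-3)/11$.

*Proof:* All nodes receive the same function and the same oracle, so one sequential algorithm can simulate the network. Constants denoted by $C$ may depend on $n,p,a,u,\eta$, but not on $\ell_*$, $\ell$ or $k$.

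**Step 1: Regularity of the blocks.** By (5) and (7), every well $W=[A,\rho,c]$ of level $k$ satisfies
$$A/\rho+|\dot A|\le C\min\{\rho,\ell_k/\rho\},\quad|\ddot A|\le C,\quad\|\dot c\|+2|\dot\rho|\le7,\quad\|\ddot c\|+|\ddot\rho|\le C/\rho.$$
In phase 4 this uses $0\le\dot\omega H\le5\ell_k/R_{k-1}$ and $r_k\le\rho\le2R_{k-1}$. The chain rule gives
$$\|\nabla W\|\le C\min\{\rho,\ell_k/\rho\}\le Cr_k,\qquad\|\nabla^2W\|\le C\ \text{ a.e.}\tag{9}$$

The formulas for consecutive legs and phases agree to first order at their common time, so $U$ is $C^1$. In phase 2 the casing has zero gradient on its floor, and the inner block vanishes off that floor. Consequently, at each point at most two wells, counted over all levels, have nonzero gradient. It also follows that $\nabla U$ is $C$-Lipschitz, with a constant that does not grow with the level.

We claim that
$$\|\nabla_yU\|\le1/100\quad\Longrightarrow\quad|\partial_tU-1|\ge1/2.\tag{10}$$
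For a well with $A>0$, write $\psi$ for the value of its cutoff. Then $\|\nabla_yW\|=\pi(A/\rho)\sqrt{\psi(1-\psi)}$, and
$$\min\{\psi,1-\psi\}\le(\rho/A)^2\|\nabla_yW\|^2,\qquad|\partial_tW-\dot A\psi|\le7\|\nabla_yW\|.\tag{11}$$
In phases 1, 3 and 4, the $y$-gradients of the two wells either point in the same direction or are never both nonzero. Their norms therefore add up to $\|\nabla_yU\|$. Assume that this is at most $1/100$.

*Legs and phases 1 and 3.* The casing, if present, has constant depth. The other well has $\dot A=2$ and $A\ge\rho$. For its cutoff, (11) gives $\min\{\psi,1-\psi\}\le10^{-4}$ and $|\partial_tU-2\psi|\le0.07$. This proves (10).

*Phase 2.* On the floor of the casing, (10) follows by induction. Elsewhere $\partial_tU=0$.

*Phase 4.* Off the support of the second well, $\partial_tU\le0$. On that support, with $\psi$ the cutoff of the second well,
$$\partial_tU=2\psi-\dot\omega H(1-\psi).$$
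This well has depth at least $\ell_{k-1}$, so $\min\{\psi,1-\psi\}\le10^{-4}\ell_k/\ell_{k-1}^2\le10^{-4}$. If the minimum is $\psi$, then $\partial_tU\le1/2$. If it is $1-\psi$, then (5) gives
$$\dot\omega H(1-\psi)\le5\cdot10^{-4}\,\frac{\ell_k^2}{\ell_{k-1}^2R_{k-1}}\le5\cdot10^{-4},$$
so $\partial_tU\ge3/2$. This completes the proof of (10).

**Step 2: Completion to a PL function.** Take a block $U$ of level $K$ with exit $\xi$. Write $r,R,T,B$ for $r_K,R_K,T_K,B_K$. Extend $h$ to the real line by
$$\dot h(t)=\big(2-\operatorname{dist}(t,[-R,3\ell])\big)_+ .$$
For $t\ge T$, put $U=[h,r,\xi]$. For $t\le0$, put $U=[h,\rho,0]$, where $\rho=2R$ until time $-R$ and then moves to $r$ during $[-R,0]$. These two wells also satisfy (9) and (11), with $k=K$. Define
$$F(x)=t-U(x)+\tfrac12D(x)^2,\qquad D(x)=\operatorname{dist}\big(x,\,[-R,3\ell+2]\times\mathbb B(2R)\big).\tag{12}$$
The gradient of $F$ is $C_1$-Lipschitz for a constant $C_1$.

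Since $U\le h$, we have
$$F(x)\ge F_0(t):=t-h(t)+\tfrac12\operatorname{dist}(t,[-R,3\ell+2])^2.$$
The function $F_0$ decreases until $t^*=3\ell+1$ and increases afterwards. Equality holds at $(t^*,\xi)$, so $F^*=-4\ell-1/2$. Also, $F(0)=-\ell$. If $t\le T$, then $F\ge F_0(T)\ge-2\ell$. If $t>T$ and $\|y-\xi\|\ge2r$, then $F\ge0$. Therefore
$$F(0)-F^*\le4\ell,\qquad F(x)-F^*\ge2\ell\ \text{ whenever }\|y-\xi\|\ge2r.\tag{13}$$

Next we show that every $x$ satisfies
$$\|\nabla F(x)\|\ge1/100\quad\text{or}\quad F(x)-F^*\le\|\nabla F(x)\|^2.\tag{14}$$
The $y$-gradients of $-U$ and $D^2/2$ point in the same direction for $t\le0$, and they are never both nonzero for $t\ge0$. Hence $\|\nabla_yF\|=\|\nabla_yU\|+(\|y\|-2R)_+$. There are four cases.

- *$t\le-R$.* With $s=-R-t$, we have $\partial_tF=1-s-(2-s)_+\psi\le-1+2(1-\psi)$. If $\|\nabla_yF\|\le1/100$, then $\|y\|\le2R+1/100$. In that case $\psi\ge3/4$ and $\partial_tF\le-1/2$.
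- *$-R\le t\le3\ell$.* Here $\partial_tF=1-\partial_tU$, and (10) applies. The two added wells have $\dot A=2$ and $A\ge\rho$, so the argument for legs covers them.
- *$t\ge3\ell+2$.* Here $\partial_tF\ge1$.
- *$\tau:=t-t^*\in[-1,1]$.* Here $\partial_tF=1-\dot h\psi=\tau+\dot h(1-\psi)$, with $0\le\dot h\le2$. If $\psi\le1/4$, then $\partial_tF\ge1/2$. Otherwise $F-F^*=\tau^2/2+h(1-\psi)$. Since $h\ge r^2\ge8$, we have $\|\nabla_yF\|^2\ge2h(1-\psi)$ and $\tau^2\le2(\partial_tF)^2+h(1-\psi)$. These give the second alternative in (14).

Finally, (12) gives $F-F^*\le C\ell+D^2$, and (9) gives $D\le\|\nabla F\|+C\sqrt\ell$. Thus $F-F^*\le C\ell+2\|\nabla F\|^2$. Together with (14), this yields the global PL inequality
$$F(x)-F^*\le C_2\,\ell\,\|\nabla F(x)\|^2\quad\text{for all }x\in\mathbb R^d.\tag{15}$$

**Step 3: The oracle and what one query reveals.** Fix $Q\ge1$. For a vector $v$ and $Z$ uniform on $[0,1]$, let
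$$\theta(v)=\min\Big\{1,\frac{(1+\|v\|)^p}Q\Big\},\qquad S(v,Z)=\frac{\mathbf 1\{Z\le\theta(v)\}}{\theta(v)}\,v.\tag{16}$$
A query at $x$ returns $\nabla(t+D^2/2)-S(\nabla U(x),Z)$ with a fresh $Z$. The first term is known to the algorithm, so we call $S(\nabla U(x),Z)$ the *answer*. The oracle is unbiased, and it is exact when $Q=1$. If $\theta(v)<1$, then $p(\alpha-1)=\alpha$ gives
$$E\|S(v,Z)-v\|^\alpha\le2\|v\|^\alpha\theta(v)^{1-\alpha}\le2Q^{\alpha-1}.\tag{17}$$

Number the leaves $1,\dots,B$ in order of time, and let leaf $\lambda$ start at time $t^\lambda$. Let $\mathcal F_\lambda$ be generated by the centers of all cells that begin before $t^\lambda$ and the exits of all blocks that end before $t^\lambda$. Define a vector field $G^\lambda$ as follows.

- For $t\le t^\lambda$, put $G^\lambda=\nabla U$.
- For $t>t^\lambda$, keep only the gradients of the casings of those cells that contain leaf $\lambda$. Call the omitted wells *hidden*.

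Then $G^1,\dots,G^\lambda$ are $\mathcal F_\lambda$-measurable. Put $G^{B+1}=\nabla U$. At any given point, the set of wells kept in $G^\lambda$ increases with $\lambda$. Define
$$I(x,Z)=\min\big\{\nu:\ S(G^\nu(x),Z)=S(G^{\nu+1}(x),Z)=\dots=S(G^{B+1}(x),Z)\big\}.$$

Let $\Gamma(x)$ be the sum of the norms of the gradients of all wells at $x$. If $x$ lies outside the supports of the hidden wells, then all $G^\nu(x)$ with $\nu\ge\lambda$ agree. If $Z>(1+\Gamma(x))^p/Q$, then all answers are zero. Therefore
$$I(x,Z)>\lambda\ \Longrightarrow\ x\text{ is in the support of a hidden well and }Z\le(1+\Gamma(x))^p/Q.\tag{18}$$

We claim that there is a constant $C_0\ge1$, which may depend on $\ell_*$, with the following property. Put $\chi=\mathbf 1\{Z\le C_0/Q\}$. Then, for every fixed $x$ and every $\lambda\le B$,
$$E\big[(I(x,Z)-\lambda-\chi)_+\,\big|\,\mathcal F_\lambda\big]\le\frac1{10Q}.\tag{19}$$

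For $t\le t^\lambda$ we have $I\le\lambda$, so assume $t>t^\lambda$. Consider the smallest block that contains leaf $\lambda$ and whose time interval contains $t$. If $t>T$, use the top block. Let $k$ be its level. Every leaf after this block starts after time $t$, so
$$I(x,Z)\le\lambda+B_k.$$
The position of this block is $\mathcal F_\lambda$-measurable. The casings that enclose it are in phase 2, and so contribute nothing to $\Gamma$ within distance $2R_k$ of its axis.

If $k=0$, the only hidden well is the leaf itself, on whose support $\Gamma\le Cr_0\le C\ell_*$. Take $C_0=(1+C\ell_*)^p$. Then (18) gives $I\le\lambda+\chi$, so (19) holds.

If $k\ge1$, let cell $j$ of the block contain leaf $\lambda$. There are two cases.

*(a) The time $t$ lies in phase 3 or 4 of cell $j$, in a later leg, or beyond $T$.* There is one hidden well. Its radius is at most $r_k$, and $\Gamma\le Cr_k$ on its support. Relative to the axis of the block, its center is one of
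$$c_j+\xi_j,\qquad(1-s)(c_i+\xi_i)+s\,c_{i+1}\ \ (i\ge j),\qquad\xi,$$
where $s\in[0,1]$ is determined by $t$. Each expression contains, with coefficient at least $1/2$, a uniform point of a ball of radius at least $R_{k-1}$. That point is independent of $\mathcal F_\lambda$ and of the other terms. So the center has conditional density at most $CR_{k-1}^{-n}$. By (18) and the first inequality in (4),
$$P(I>\lambda\mid\mathcal F_\lambda)\le\frac CQ\,r_k^{n+p}R_{k-1}^{-n}\le\frac CQ\,\ell_k^{-a-\eta}.$$

*(b) The time $t$ lies in a cell $i>j$.* The hidden wells are supported within distance $4R_{k-1}$ of $c_i$. At most two wells of each level $k'\le k$ are present, and each has radius $\rho\le2R_{k-1}$. By (9) and $n>p$, each satisfies
$$\int\|\nabla W\|^p\,dy\le C\ell_{k'}^p\,\rho^{n-p}\le C\ell_{k'}^p\,R_{k-1}^{n-p}.$$
At most two gradients are nonzero at any point, and the $\ell_{k'}$ grow at least geometrically. Hence the integral of $(1+\Gamma)^p$ over the ball of radius $4R_{k-1}$ around $c_i$ is at most $C\ell_k^pR_{k-1}^{n-p}$. The center $c_i$ is uniform on $\mathbb B(R_k)$, and is independent of $\mathcal F_\lambda$ and of the contents of its cell. By (18) and the second inequality in (4),
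$$P(I>\lambda\mid\mathcal F_\lambda)\le\frac CQ\,\ell_k^p\,R_{k-1}^{n-p}R_k^{-n}\le\frac CQ\,\ell_k^{-a-\eta}.$$

In both cases $I-\lambda\le B_k\le\ell_k^a$. The left side of (19) is therefore at most $C\ell_*^{-\eta}/Q$, which proves (19) for large $\ell_*$.

**Step 4: Adaptive queries.** Suppose that the algorithm makes $N$ queries $x_1,\dots,x_N$, with oracle variables $Z_i$ and $\chi_i=\mathbf 1\{Z_i\le C_0/Q\}$. Define the progress counter
$$J_0=1,\qquad J_i=\max\{J_{i-1}+\chi_i,\ I(x_i,Z_i)\}.$$
Then
$$J_N-1=\sum_{i=1}^N\chi_i+\sum_{\lambda=1}^B\sum_{i=1}^N\mathbf 1\{J_{i-1}=\lambda\}\,\big(I(x_i,Z_i)-\lambda-\chi_i\big)_+.\tag{20}$$

We cannot apply (19) directly, because the event $J_{i-1}=\lambda$ carries information about the hidden wells. For each $\lambda\le B$, we therefore introduce an auxiliary run. It uses the same internal randomness and the same $Z_i$, but receives the answers of $G^\lambda$. Call its queries $x_i^\lambda$. Define its counter $J_i^\lambda$ as above, with $I$ replaced by the least $\nu\le\lambda$ for which the answers of $G^\nu,\dots,G^\lambda$ agree. This run has three properties.

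1. It depends on the random function only through $\mathcal F_\lambda$.
2. If $I(x,Z)\le\lambda$, then $G^\lambda$ gives the true answer and the two definitions of the index agree. By induction, $J_{i-1}\le\lambda$ implies $J^\lambda_{i-1}=J_{i-1}$ and $x_i^\lambda=x_i$.
3. The counter $J^\lambda$ never decreases, and it increases whenever $\chi_i=1$. That event has probability at least $1/Q$, independently of the past. Hence $\sum_iP(J^\lambda_{i-1}=\lambda)\le Q$.

By property 2, the $(\lambda,i)$ term of (20) is at most
$$\mathbf 1\{J^\lambda_{i-1}=\lambda\}\,\big(I(x_i^\lambda,Z_i)-\lambda-\chi_i\big)_+.$$
Condition on $\mathcal F_\lambda$, the internal randomness and $Z_1,\dots,Z_{i-1}$. By property 1 and (19), this expression has expectation at most $P(J_{i-1}^\lambda=\lambda)/(10Q)$. Summing and using property 3 gives
$$E[J_N-1]\le C_0N/Q+B/10.$$
If $N\le N_0:=QB/(10C_0)$, Markov's inequality yields $P(J_N>B)\le1/5$.

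When $J_N\le B$, the output equals that of the auxiliary run with $\lambda=B$. That run is independent of the top exit $\xi$. So the $y$-part of its output lies within $2r$ of $\xi$ with probability at most $(2r/R)^n\le4^{-n}\le1/20$. By (13),
$$P\big(F(\hat x)-F^*<2\ell\big)\le1/4.$$

Now suppose only that the expected number of queries is at most $N_0/10$. The algorithm then exceeds $N_0$ queries with probability at most $1/10$. Truncating it shows that
$$P\big(F(\hat x)-F^*\ge2\ell\big)\ge3/5.\tag{21}$$
This is an average over $F$, so it also holds for some fixed realization of $F$.

**Step 5: Scaling and choice of exponents.** Put
$$\ell=\frac\kappa{2C_1C_2},\qquad\beta^2=\frac{C_1\epsilon}{L\ell},\qquad f(x)=\frac\epsilon\ell\,F(x/\beta).$$
We have $\ell\ge\ell_*^2$ once $\kappa\ge\kappa_0$. The function $f$ is $L$-smooth and satisfies (1) by (15). By (13), $f(0)-f^*\le4\epsilon\le\Delta$.

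Gradients are multiplied by $\zeta=\epsilon/(\ell\beta)$, and $\zeta^2=2C_2\mu\epsilon$. Take $Q=\max\{1,(\sigma_g/(2\zeta))^p\}$. By (17), the scaled oracle satisfies (2). By (6), $N_0/10$ is at least (8) for small $c_*$. The event in (21) is exactly $f(\hat x)-f^*\ge2\epsilon$.

It remains to satisfy (3).

- *General $n>p$.* Choose $u\in(0,1/4]$ with $n(1-u)>(n+p)/2$. Both inequalities are strict at $a=0$, so they hold for small $a>0$.
- *$n\ge3p+6$.* Take $a=1$ and $u=2/11$. The inequalities become $41n>121(p+2)$ and $18n>40p+121$, and both hold. Constants independent of $d$ are obtained by using the smallest such $n$ and letting $f$ ignore the remaining coordinates.
- *$p=2$ and $n=3$.* Take $a=1/11$ and $u=1/8$. The inequalities read $1827/704>57/22$ and $1479/704>23/11$.
- *$p=2$ and $4\le n\le11$.* Take $a=(n-2)/11$ and $u=1/6$. The second inequality reduces to $a<18/11$. In the first, the difference of the two sides is concave in $n$ and positive at $n=4$ and $n=11$. ■

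For $d\ge13$, Theorem 1 determines the computational complexity of the problem studied in [1].

*Corollary 1:* Let Assumptions 1–4 hold with $\alpha=2$, $d\ge13$, $\kappa\ge\kappa_0$ and $\sigma_g>0$. For all sufficiently small $\epsilon$, the least worst-case expected number of gradient computations per node, averaged over the nodes, of an $\epsilon$-accurate algorithm is
$$\Theta\!\left(\frac{L\sigma_g^2}{m\mu^2\epsilon}\right).$$
The constants are absolute. In particular, they do not depend on the graph or on $\sigma_c$.

*Proof:* The lower bound is Theorem 1. The upper bound is standard mini-batch SGD, run along a spanning tree. Let $\Delta_s=(1-1/(2\kappa))^s\Delta$. At step $s$, the root distributes $x_s$, every node averages $\lceil2\sigma_g^2/(m\mu\Delta_s)\rceil$ samples, and the root collects the network average $v_s$. Repeating and averaging each transmission makes the link errors arbitrarily small at no gradient cost. We may therefore ensure $E\|v_s-\nabla f(x_s)\|^2\le\mu\Delta_s$. With $x_{s+1}=x_s-v_s/L$, smoothness gives
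$$f(x_{s+1})\le f(x_s)-\frac{\|\nabla f(x_s)\|^2}{2L}+\frac{\|v_s-\nabla f(x_s)\|^2}{2L}.$$
By (1) and induction, $E[f(x_s)-f^*]\le\Delta_s$. Stop when $\Delta_s\le\epsilon/2$, and distribute $x_s$ accurately. Each node has then used $O(\kappa\log(\Delta/\epsilon)+\kappa\sigma_g^2/(m\mu\epsilon))$ samples. The second term dominates for small $\epsilon$. ■

Theorem 1 also applies to the general smooth problem studied in [2].

*Corollary 2:* Let $d\ge13$ and $\alpha=2$, and let $L\Delta/\epsilon^2$ exceed an absolute constant. An algorithm that achieves $E\|\nabla f(\hat x)\|\le\epsilon$ for all $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ needs
$$\Omega\!\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma_g^2}{\epsilon^4}\right)$$
queries in expectation.

*Proof:* Apply Theorem 1 with accuracy $\Delta/4$ and $\mu=4\epsilon^2/\Delta$. By (1), a point with $f(x)-f^*\ge\Delta/2$ has $\|\nabla f(x)\|\ge2\epsilon$. ■

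This matches the upper bound for SGD [13]. The same lower bound was proved in [9] in a dimension polynomial in $1/\epsilon$.

*Remark 1:* The oracle (16) has the form of the skipping estimator of [1], [2], with a probability that depends on the size of the hidden gradient. It also explains the threshold $d=p+1$. A well of depth $A$ and radius $\rho$, placed at random, is noticed at a rate proportional to $A^p\rho^{d-1-p}$. Making the well thinner helps to hide it exactly when $d>p+1$.

*Remark 2:* Theorem 1 is a minimax statement: the dimension is fixed, but the hard function depends on $\kappa$ and $\epsilon$. As in [1] and [7], the oracle returns gradients only. Some such restriction is needed, since in fixed dimension exact function values would give noise-free gradients by finite differences.

## IV. Improving on SGD up to Dimension Six

The factor $\kappa^{(d-3)/2}$ of [7] reaches $\kappa$ at $d=5$, which might suggest that SGD is optimal from that dimension on. It is not. We combine the dyadic reconstruction of function values from [7] and the sample-then-descend idea of Aldous [14] with a search of the remaining sublevel set.

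*Theorem 2:* Let $m=1$, $\alpha=2$ and $d\le6$, and let $\kappa$ exceed an absolute constant. Under Assumptions 1–3, some algorithm finds a point with $f(\hat x)-f^*\le\epsilon$ with probability at least $3/4$, using $\tilde O\big(\kappa^{0.99}\sigma_g^2/(\mu\epsilon)+\kappa^{O(1)}\big)$ queries.

*Proof:* By adding dummy coordinates, assume $d=6$. Call $f-f^*$ the *gap*. It suffices to reduce a gap bound $\Delta'$ to $3\Delta'/4$ with $\tilde O(\kappa^{0.99}V+\kappa^{O(1)})$ queries, where $V=\sigma_g^2/(\mu\Delta')$. The values of $V$ over successive stages form a geometric series. Median-of-means estimation and a union bound make all the estimates below valid simultaneously, at logarithmic cost.

Translate and rescale so that the current point is $0$, $L=1$ and $\Delta'=\kappa$. The noise variance becomes $V$, and $\|\nabla f\|\le1$ implies a gap of at most $\kappa/2$. Put
$$\Lambda=\kappa^{1/100},\qquad\delta=\Lambda^{99},\qquad s=\sqrt{\delta/6}.$$
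Let $\mathcal G$ consist of the points of $s\mathbb Z^6$ with norm at most $3\kappa\Lambda$, so that $|\mathcal G|=O(\Lambda^{309})$.

*Values.* Join each $v\in\mathcal G$ to $0$ through its successive roundings toward zero on the lattices $2^is\mathbb Z^6$. A segment at scale $\rho=2^is$ has length $O(\rho)$. A query at a uniform point of the segment gives an unbiased estimate of the increment of $f$ along it, with variance $O(\rho^2(V+\rho^2))$. Estimate each segment once, when it is first needed, using $\tilde O(V\rho^2/\delta^2+\kappa^{O(1)})$ queries. Summing along the segments gives estimates $\hat f(v)$ within $\delta$ of $f(v)-f(0)$.

*Sampling.* Draw $\lceil\Lambda^{141}\rceil$ uniform points of $\mathcal G$. Among these points and $0$, let $x_1$ minimize $\hat f(v)+\|v\|/\Lambda$. Then $f(x_1)\le f(0)+2\delta$ and $\|x_1\|\le2\kappa\Lambda$. With high probability, at most $M=\tilde O(\Lambda^{168})$ grid points have a smaller value of $f(v)+\|v\|/\Lambda$ than every sample. Within distance $2\kappa$ of $x_1$, the penalty differs from its value at $x_1$ by at most $2\delta$. Hence at most $M$ grid points in that ball have $f(v)<f(x_1)-4\delta$.

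*Descent.* Starting at $x_1$, estimate the gradient to within $1/4$. If the estimate has norm at most $3/4$, the gap is at most $\kappa/2$ and the stage ends. Otherwise a step of length $1/2$ against the estimate lowers $f$ by at least $1/8$. After $\lceil96\delta\rceil$ such steps we reach $x_2$ with $f(x_2)\le f(x_1)-12\delta$.

*Search.* Call a grid point *low* if it lies within $2\kappa$ of $x_1$ and $\hat f(v)\le\hat f(x_1)-7\delta$. There are at most $M$ low points. Examine the vertices of a grid cube containing $x_2$. Whenever an examined point is low, also examine all grid points within sup-norm distance $2s$ of it.

The gradient flow from $x_2$ reaches a gap of at most $\kappa/2$ within length $\kappa/2$. For each point $x$ on this path, any grid cube containing $x$ has a vertex $v$ with $\langle\nabla f(x),v-x\rangle\le0$. Smoothness gives $f(v)\le f(x)+\delta$, so $v$ is low. Vertices of touching cubes are within sup-norm distance $2s$, so the search follows the whole path. The examined point with the smallest $\hat f$ therefore has gap at most $\kappa/2+3\delta\le3\kappa/4$.

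*Cost.* We count only the terms proportional to $V$. At scale $\rho$, sampling uses
$$O\big(\min\{\Lambda^{141},(\kappa\Lambda/\rho)^6\}\big)\le O\big(\Lambda^{94}(\kappa\Lambda/\rho)^2\big)$$
segments, at a cost of $\tilde O(V\Lambda^{98})$. Descent costs $\tilde O(V\Lambda^{99})$. The search examines a connected set of $O(M)$ points with diameter $O(\kappa)$. At scale $\rho$ it therefore uses
$$O\big(1+\min\{Ms/\rho,(\kappa/\rho)^6\}\big)\le O\big(1+(Ms/\kappa)^{4/5}(\kappa/\rho)^2\big)$$
segments. Since $(Ms/\kappa)^{4/5}=\tilde O(\Lambda^{94})$, these cost $\tilde O(V\Lambda^{96})$. There are $O(\log\kappa)$ scales, so the total is $\tilde O(V\kappa^{0.99})$. ■

## V. Conclusion and Future Work

Under bounded gradient variance, the leading term in the cost of minimizing a PL function matches the strongly convex one, up to logarithms, exactly when $d\le3$. From dimension 13 on, it is larger by the full condition number. In those dimensions mini-batch SGD is optimal up to absolute constants as $\epsilon\to0$, both for PL minimization over noisy networks and for finding stationary points.

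Three questions remain open. We have not determined the exact exponent of $\kappa$ for $4\le d\le12$. The least dimension in which the full factor $\kappa$ is necessary is located only between 7 and 13. Finally, with exact gradients our bound is $\Omega(\kappa)$, and it does not recover the additional factor $\log(\Delta/\epsilon)$ known in high dimension [6], [7].
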